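# The critical density for the reduction of random Büchi automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how far a random nondeterministic Büchi automaton (NBA) can be reduced while its language is preserved. We use the Tabakov–Vardi model with $n\to\infty$ states, a fixed alphabet of $k\ge2$ letters, a fixed transition density $r$ and a fixed positive acceptance density. Size counts states and transitions.

Let $r_k>1$ solve $re^{-r}=k^{-1}e^{-1/k}$, so that $r_2=1.756\ldots$ If $r\ge r_k$ or $r\le 1/k$, the size of a smallest equivalent NBA is bounded in probability. If $1/k<r<r_k$, it is linear with a probability that tends to a positive limit, and it is bounded in probability otherwise. In the linear case the language needs $\Omega(n\log n)$ bits in any fixed representation. In the bounded case, quotienting and pruning reach bounded size with a lookahead that does not grow with $n$, up to any prescribed error probability.

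The number of states behaves differently. On an interval of densities just below $r_k$, a polynomial-time construction yields an equivalent NBA that has at most $n^{1-\varepsilon}$ states with high probability.

## 1. Introduction

Verification tools shrink their automata before they run expensive procedures such as language inclusion. Exact minimization is out of reach in the worst case. Already for finite words it is PSPACE-complete [JR93], and it cannot be approximated in polynomial time within a factor $o(n)$ unless P = PSPACE [GS07]. Reduction algorithms are therefore judged by experiment, often on the random automata of Tabakov and Vardi [TV05, TV07]. An experiment of this kind compares one algorithm with another. It does not show how far either is from the optimum.

Clemente and Mayr [CM19] observed an abrupt change when they reduced random NBA over two letters with lookahead simulations.

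- At transition densities $1.4$ and $1.6$, about $77\%$ and $65\%$ of the states remained, whatever the value of $n$.
- At density $1.8$, the remaining fraction fell from $28\%$ for $n=50$ to $2\%$ for $n=1000$, although the lookahead was kept at 12.

They asserted that no method can do much at density $1.4$, and they found it surprising that the lookahead did not have to grow with $n$.

We study the optimum itself. We locate the change exactly, we prove that lookahead simulation is close to optimal on both sides of it, and we show that states can sometimes be saved where transitions cannot. Throughout, the alphabet size $k\ge2$, the transition density $r>0$ and the acceptance density $f\in(0,1]$ are fixed, and $n$ tends to infinity.

### 1.1. The critical density

Let $\xi$ be the least solution of $\xi=e^{r(\xi-1)}$ in $[0,1]$, and let
$$\lambda=kr\xi .$$
Along a typical word, the set of reachable states either dies out or becomes large. When $r>1$, a large set usually accepts every continuation. The information in the language thus lies on the exceptional words along which the set stays small and nonempty. The expected number of such words of length $t$ is roughly $\lambda^t$, and $\lambda>1$ holds exactly when $1/k<r<r_k$.

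We define a number $\theta=\theta(k,r)$ that is positive exactly when $\lambda>1$. With probability tending to $\theta$, every equivalent NBA has size $\Omega(n)$. On the remaining instances the optimal size is bounded in probability (Theorem 5.4). For two letters the critical density $r_2=1.756\ldots$ lies between the densities $1.6$ and $1.8$ of the experiment above.

The lower bound counts information (Theorem 5.3), so it applies to every reduction method and every output format. We do not determine its constant.

### 1.2. Lookahead simulations

We analyze a fixed sequence of quotienting and pruning steps from [CM19]. For every $\varepsilon>0$, a lookahead independent of $n$ suffices to reach bounded size with probability at least $1-\theta-\varepsilon$ (Theorem 4.2).

This gives a polynomial-time algorithm whose output is, with high probability, within a constant factor of the optimal size. For $r\ge r_k$ its output is exactly optimal with high probability (Corollary 5.5).

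### 1.3. States and transitions

For $1/k<r<1$, the instances of linear size also need almost linearly many states (Theorem 6.1). This fails on an interval $(r_k',r_k)$, where $n^{1-\varepsilon}$ states suffice with high probability (Theorem 6.3). The smaller automaton forgets part of its current state and recovers it from the letters that follow. When the recovery goes wrong, the input is in the language anyway.

On the instances of linear size in this interval, every state-minimal NBA therefore has $\Omega(n^\varepsilon)$ transitions per state. The reduced automata in [CM19] were observed to be sparse. Any method with sparse output misses the least number of states on these instances by a polynomial factor.

| density | least size | least number of states |
|---|---|---|
| $r\le 1/k$ or $r\ge r_k$ | bounded in probability | bounded in probability |
| $1/k<r<1$ | $\Theta(n)$ | $\Omega(n/\log^6 n)$ |
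| $1\le r\le r_k'$ | $\Theta(n)$ | $\Omega(\sqrt{n\log n})$ |
| $r_k'<r<r_k$ | $\Theta(n)$ | $\Omega(\sqrt{n\log n})$ and at most $n^{1-\varepsilon}$ |

*Table 1. Summary of the results. The last three rows hold with probability tending to $\theta$. On the other instances both quantities are bounded in probability.*

### 1.4. Earlier work

The Tabakov–Vardi model has mostly been studied by experiment [TV05, TV07, DR09, CM19]. We know of no published bounds on its minimal nondeterministic automata. Rigorous results exist for *deterministic* state complexity in other models: random deterministic automata [BDS12], the same with one extra transition [CDKN25], and dense random automata [BC23, CDKN25].

Several of our tools adapt known ideas. The criterion $\lambda>1$ is an instance of the recurrence criterion for branching Markov chains [BP94, GM06]. Lemma 3.4 uses the sparsity of small subgraphs, as in the study of cores of random graphs [Łuc91]. Long paths in random graphs are found by depth-first search in [AKS81, KS13]. The construction in Sec. 6 is a form of zero-error coding with side information [Wit76].

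**Outline of the paper.** Sec. 2 fixes notation, and Sec. 3 describes the structure of random automata. Sec. 4 analyzes reduction with lookahead. Sec. 5 proves the lower bound on size, and Sec. 6 treats the number of states. Sec. 7 lists open problems.

## 2. Preliminaries

**Automata.** An NBA $\mathcal A=(\Sigma,Q,I,F,\delta)$ accepts the infinite words that label a path from $I$ with infinitely many visits to $F$. Its *size* is $|Q|+|\delta|$. We write $\mathrm{opt}(\mathcal A)$ for the least size, and $\mathrm{st}(\mathcal A)$ for the least number of states, of an NBA with language $L(\mathcal A)$.

The set $\delta(q,w)$ consists of the states reached from $q$ on the word $w$. For a set $V$ of words, $\delta(q,V)=\bigcup_{w\in V}\delta(q,w)$. The language accepted from $q$ is $L(q)$. A state is *live* if $L(q)\neq\emptyset$ and *universal* if $L(q)=\Sigma^\omega$. We write $w_{<i}$ for the first $i-1$ letters of $w$, and $u^{-1}L=\{\alpha\mid u\alpha\in L\}$ for a *residual* of $L$. If $q_0$ is the only initial state, then
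$$\delta(q_0,u)=\{y\}\quad\Longrightarrow\quad u^{-1}L(\mathcal A)=L(y).\tag{1}$$

**Reduction techniques.** *Trimming* deletes the states that are unreachable or not live.

The game of *$\ell$-lookahead delayed simulation* is played on a trimmed NBA. From a pair $(p,q)$, Spoiler announces a path of length $\ell$ from $p$. Duplicator chooses $1\le m\le\ell$ and answers its first $m$ steps by an equally labeled path from $q$. She loses if she cannot. The game continues from the ends of the two paths of length $m$. She wins an infinite play if each of his visits to $F$ is matched by one of hers at the same or a later position.

*Direct simulation* is the largest relation $\sqsubseteq$ such that $p\sqsubseteq q$ implies two things: $q\in F$ if $p\in F$, and every transition $p\xrightarrow{a}p'$ is matched by some $q\xrightarrow{a}q'$ with $p'\sqsubseteq q'$. *Pruning* deletes $p\xrightarrow{a}q$ whenever there is a transition $p\xrightarrow{a}q'$ with $q\sqsubseteq q'$ and $q'\not\sqsubseteq q$.

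*Quotienting* by a preorder merges its equivalence classes. A class is accepting if one of its members is. The language of each state is preserved by pruning, by quotienting with direct simulation, and by quotienting with the transitive closure of lookahead delayed simulation [CM19, Secs. 3, 5 and 6].

**Random automata.** The automaton $\mathcal A_n$ has $n$ states, one initial state $q_0$, and $|\Sigma|=k$. For each letter, the transitions form a uniformly random set of $\lfloor rn\rfloor$ pairs of states. The set $F$ is a uniformly random set of $\lceil fn\rceil$ states. These choices are independent.

Constants may depend on $k,r,f$. *With high probability* (whp) means with probability $1-o(1)$. We put $N=\lceil\log^2n\rceil$.

An *exploration* adaptively asks whether triples $(p,a,q)$ are transitions. Such a query *touches* the state $p$. An exploration may also ask whether a touched state is accepting. Given the answers, the remaining transitions of each letter are uniformly distributed over the unqueried triples. Hence the following hold conditionally on the answers.

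- **(E1)** The law of the automaton induced on the untouched states is invariant under permutations of these states.
- **(E2)** If at most $\eta n$ states are touched, any $j$ given unqueried triples are all transitions with probability at most $\big(r/((1-\eta)n)\big)^j$.

## 3. The structure of random automata

### 3.1. The limit tree

Let $\mathcal T$ be the random tree with root $o$ in which every node has, for each letter, an independent $\mathrm{Poi}(r)$ number of successors. Each node is accepting independently with probability $f$.

Put $Z_w=|\delta(o,w)|$. Along a fixed infinite word these numbers form a Galton–Watson process $(Z_t)$ with generating function $\varphi(s)=e^{r(s-1)}$ and extinction probability $\xi$. Let $\varphi_t$ be the $t$-th iterate of $\varphi$, and let $\rho=\varphi'(\xi)=r\xi$, so that $\lambda=k\rho$.

For $r\le1$ we have $\rho=r$. For $r>1$, the number $\rho$ is the solution below 1 of $\rho e^{-\rho}=re^{-r}$. Thus $\lambda$ is continuous in $r$, and $\lambda>1$ exactly when $1/k<r<r_k$.

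Call $w$ a *singleton word* if $Z_w=1$. Let $\mathcal R$ be the event that there are infinitely many singleton words, and define
$$\theta=\Pr(\mathcal R).$$

**Lemma 3.1.**

1. We have $\big(k^t\Pr(Z_t=1)\big)^{1/t}\to\lambda$. Moreover, $\theta>0$ if and only if $\lambda>1$.
2. Almost surely on $\mathcal R$, the number of singleton words of length $t$ is unbounded in $t$.
3. Almost surely outside $\mathcal R$, the following holds. If $r\le1$, then $\mathcal T$ is finite. If $r>1$ and $0<s<1$, then $\sum_{|w|=t,\ Z_w>0}s^{Z_w}\to0$ as $t\to\infty$.

*Proof.* (1) Let $a_t=k^t\Pr(Z_t=1)=\prod_{i<t}k\varphi'(\varphi_i(0))$. The factors increase to $\lambda$, which gives the limit.

If $\lambda>1$, choose $t$ with $a_t>1$. Following singleton words in steps of length $t$ gives a supercritical Galton–Watson process, so $\theta>0$.

If $\lambda\le1$, then $a_t\le1$ for all $t$. Let $b_t$, for $t\ge1$, be the expected number of singleton words of length $t$ that have no proper nonempty singleton prefix. For $0<x<1$,
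$$\sum_{j\ge0}\Big(\sum_t b_tx^t\Big)^j=\sum_t a_tx^t<\infty ,$$
so $\sum_tb_t\le1$. Ordered by prefix, the singleton words thus form a Galton–Watson tree of mean at most 1 in which a node can be childless. Such a tree is almost surely finite.

For the other two claims we use Lévy's zero–one law in the following form. Almost surely, if the conditional probability that an event occurs at a later level does not tend to 0, then the event occurs at infinitely many levels.

(2) For every $K$, a singleton word has $K$ singleton extensions of a common length with a fixed positive probability.

(3) Let $r\le1$ and $Z_w>0$. Along $wa,waa,\ldots$ the process almost surely enters $\{0,1\}$. From a value $m\ge1$, a jump to 1 is $rm$ times as likely as a jump to 0. So $w$ has a proper singleton extension with probability at least $r/(1+r)$. An infinite tree therefore lies in $\mathcal R$ almost surely.

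Let $r>1$. We may assume $s>\xi$, so that $\varphi(s)<s$. Choose $M$ with $k(\varphi(s)/s)^M\le1/2$. A word with $1\le Z_w\le M$ has a singleton extension with probability bounded below. Outside $\mathcal R$ there are thus almost surely only finitely many such words.

Fix $t_0$. For $t\ge t_0$, let $X_t$ be the sum of $s^{Z_w}$ over the words $w$ of length $t$ all of whose prefixes $w'$ of length at least $t_0$ have $Z_{w'}>M$. Then $\mathbb E X_{t+1}\le\mathbb E X_t/2$, so $X_t\to0$ almost surely. Outside $\mathcal R$, the sum in the statement equals $X_t$ for a suitable $t_0$. ∎

Let $\upsilon$ be the probability that $\min_{|w|=t}Z_w$ grows exponentially, that is, $\liminf_t(\min_{|w|=t}Z_w)^{1/t}>1$.

**Lemma 3.2.** Let $r>1$.

1. The probability $\upsilon$ is positive and nondecreasing in $r$.
2. For $t=\Theta(\log n)$ we have $\Pr(0<Z_t<N)\le\rho^tn^{o(1)}$.

*Proof.* (1) Monotonicity follows by coupling. Fix $1<b<r$. By the Chernoff bound, a value of at least $m$ is followed by a value below $bm$ with probability at most $e^{-cm}$, for some $c>0$. With positive probability, $Z_a\ge M$ for every letter $a$. Given this, $Z_w\ge Mb^{|w|-1}$ holds for all nonempty $w$, except with probability at most $\sum_{t\ge0}k^{t+2}e^{-cMb^t}$. This is less than 1 for large $M$.

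(2) For $s=1-1/N$, the probability is at most $s^{-N}(\varphi_t(s)-\varphi_t(0))$, and $s^{-N}\le4$. Since $\varphi'(1)>1$, it takes $O(\log N)$ iterations to bring $s$ below a fixed $s_0\in(\xi,1)$. The iterates of $s_0$ and of $0$ converge to $\xi$ at exponential rate $\rho$. ∎

### 3.2. Neighborhoods of states

The *ball* of radius $t$ around $q$ consists of the states reachable from $q$ in at most $t$ steps, their acceptance status, and the transitions that leave the states at distance less than $t$. We consider balls up to isomorphism.

**Lemma 3.3.** There is $\varepsilon_0>0$ such that $h=\lfloor\varepsilon_0\log n\rfloor$ satisfies $k^h\le n^{0.01}$ and the following hold for balls of radius $h$.

1. Whp every ball has at most $n^{0.01}$ states.
2. The balls around two given states are within total variation distance $O(n^{-0.9})$ of the balls around the roots of two independent copies of $\mathcal T$.
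3. Fix at most $n^{0.01}$ functions $g$ from balls to $[0,n^{0.01}]$. Whp each of them satisfies $\big|\sum_qg(\text{ball of }q)-n\,\mathbb Eg(\mathcal T)\big|\le n^{2/3}$.

For a fixed radius, (2) and (3) remain true if the states other than the center are labeled by their in-degrees, and the nodes of $\mathcal T$ by independent copies of $1+\mathrm{Poi}(kr)$.

*Proof.* Explore a ball level by level. By the Chernoff bound for hypergeometric variables, at most $(4kr+1)\max(m,N)$ transitions leave a level with $m$ states, except with probability $n^{-\omega(1)}$. For small $\varepsilon_0$ this bounds both the states and the transitions of the ball by $n^{0.01}$, which gives (1).

While two such balls are explored, the number of $a$-successors of the next state is hypergeometric. Its law is within $O(n^{-0.97})$ of $\mathrm{Poi}(r)$. Each successor is uniform. It has been seen before with probability $O(n^{-0.99})$, and otherwise it is accepting with probability $f+O(n^{-0.99})$. Summing these errors gives (2). In-degrees are treated in the same way, by querying the triples that end in the states of the two balls.

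By (2), the difference in (3) has second moment $O(n^{1.12})$. Chebyshev's inequality and a union bound finish the proof. ∎

### 3.3. Cores

A tree-shaped ball cannot show that a state is live or universal. For that we need a global structure. In this subsection we assume $kr>1$.

If $r>1$, let $\mathcal V_\ell$ consist of the sets $\{w\}$ with $w\in\Sigma^\ell$. If $r\le1$, let it consist of the single set $\Sigma^\ell$. An *$\ell$-core* is a set $K$ of states such that
$$\delta(q,V)\cap K\cap F\neq\emptyset\qquad\text{for all }q\in K,\ V\in\mathcal V_\ell .$$
The states of a core are live, and for $r>1$ they are universal. Cores are closed under union. For fixed $\ell$, the largest $\ell$-core can be computed in polynomial time as a greatest fixpoint.

**Lemma 3.4.** There are constants $\ell_0$ and $c_0,\eta_0\in(0,1)$ such that the following event $\mathcal E$ holds whp. For every set $Y$ of at most $\eta_0n$ states, the automaton induced on $Q\setminus Y$ has an $\ell_0$-core with at least $c_0n$ states.

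*Proof.* We first construct a set that is almost a core. Delete all transitions into states of in-degree greater than $\Delta$, and call the resulting relation $\delta'$. Its limit tree is $\mathcal T$ with a smaller density $r'$. Choose $\Delta\ge2$ so large that $kr'>1$, and also $r'>1$ if $r>1$.

There are $p>0$ and $b>1$ such that, for all large $\ell$, the root of this tree satisfies $|\delta'(o,V)|\ge b^\ell$ for all $V\in\mathcal V_\ell$ with probability at least $p$. For $r>1$ this follows from Lemma 3.2(1). For $r\le1$ it is the exponential growth of a supercritical Galton–Watson process. Fix such an $\ell=\ell_0$ with
$$k^\ell\Pr\big(\mathrm{Bin}(\lceil b^\ell\rceil,fp/2)\le1\big)\le p/2.$$

Let $S_0=Q$. Let $S_{t+1}$ be the set of states $q$ with $|\delta'(q,V)\cap S_t\cap F|\ge2$ for all $V\in\mathcal V_\ell$. These sets decrease. By Lemma 3.3, $|S_t|/n$ converges in probability to the corresponding probability $s_t$ in the tree. By the choice of $\ell$ and induction, $s_t\ge p/2$ for all $t$. Also $s_t-s_{t+1}\to0$.

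Put $\gamma=1/(2\Delta^\ell(2\ell+1))$. For small $m/n$, a union bound shows that some $m$ states span at least $(1+\gamma)m$ transitions with probability at most
$$(en/m)^m\,(ekrm/n)^{(1+\gamma)m}\le\big(C(m/n)^\gamma\big)^m ,$$
where $C$ is a constant. So there is $0<\varepsilon\le p/8$ such that, with $J=\lfloor\varepsilon n\rfloor$, whp this happens for no $m$ with $J\le m\le(2\ell+1)J$.

Given $Y$, let $X$ consist of $S_t\setminus S_{t+1}$ and of the states that reach $Y$ in at most $\ell$ steps of $\delta'$. Choose $t$ large and $\eta_0$ small. Then whp $|X|\le J/(2\Delta^\ell)$ for every admissible $Y$.

Start with $K=S_t\setminus X$. As long as some $q\in K$ and $V\in\mathcal V_\ell$ have $\delta'(q,V)\cap K\cap F=\emptyset$, remove $q$ from $K$. We claim that fewer than $J$ states are removed.

Suppose otherwise. Each of the first $J$ removed states lies in $S_{t+1}$. It therefore has two paths of length $\ell$ to distinct states, each of which lies in $X$ or was removed earlier. Let $H$ be the union of these $2J$ paths. It has between $J$ and $(2\ell+1)J$ states, and its states of out-degree 0 lie in $X$.

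Each of the $J$ removed states reaches a state of out-degree at least 2 in $H$ in fewer than $\ell$ steps. In-degrees are at most $\Delta$, so $H$ has at least $J/\Delta^\ell$ such branching states. Hence its number of transitions exceeds its number $m$ of states by at least $J/\Delta^\ell-|X|\ge\gamma m$. This contradicts the choice of $\varepsilon$.

The final set $K$ is a core whose witnessing paths avoid $Y$. Whp it has at least $pn/5$ states. ∎

From now on, $W$ denotes the largest $\ell_0$-core of $\mathcal A_n$. Call a state $q$ *ordinary* if its ball of radius $h$ is a tree and every set $\delta(q,w\Sigma^j)$ with $|w|+j\le h$ and at least $N$ elements meets $W$.

**Lemma 3.5.**

1. Suppose that an exploration touches at most $\eta_0n$ states and outputs a set $S$ of untouched states. Given its answers, the probability that $\mathcal E$ holds and $S\cap W=\emptyset$ is at most $(1-c_0)^{|S|}$.
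2. Whp all but at most $\sqrt n$ states are ordinary.

*Proof.* (1) The largest core of the automaton induced on the untouched states is contained in $W$. On $\mathcal E$ it has at least $c_0n$ elements. By (E1), given its cardinality it is a uniformly random set of untouched states.

(2) By Lemma 3.3(2), the expected number of balls that are not trees is $O(n^{0.1})$. Fix $q,w,j$ and explore the transitions of the ball of radius $|w|+j$. If this ball is a tree with at most $n^{0.01}$ states, then $\delta(q,w\Sigma^j)$ is untouched and (1) applies. There are polynomially many choices of $q,w,j$, and $(1-c_0)^N=n^{-\omega(1)}$. ∎

## 4. Reduction with bounded lookahead

Let $\mathrm{Red}_\ell$ be the following procedure. All its steps belong to the Heavy procedure of [CM19], but we fix their order.

1. Trim.
2. Quotient by the transitive closure of $\ell$-lookahead delayed simulation.
3. Quotient by direct simulation.
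4. Prune, and trim again.

We first give a condition under which this procedure collapses the automaton. Let $r>1$ and $\ell\ge\ell_0$. Call a state $q$ *settled* if, for some $1\le D\le\ell$, each set $\delta(q,w)$ with $|w|=D$ is empty or meets $W$.

**Lemma 4.1.** Suppose that $q_0$ is settled and live. Suppose also that for every residual $L$ of $L(\mathcal A_n)$ and every letter $a$ with $a^{-1}L\ne\emptyset$ there is a transition $p\xrightarrow{a}p'$ between reachable settled states such that
$$p\in F,\qquad L(p)=L,\qquad L(p')=a^{-1}L .$$
Then $\mathrm{Red}_\ell(\mathcal A_n)$ is deterministic and has one state for each nonempty residual.

*Proof.* Let $p$ and $q$ be reachable settled states with the same nonempty language. After trimming, any word that Spoiler announces from $p$ is a prefix of a word in $L(q)$. Duplicator can therefore answer with a path from $q$ to $W$. From then on she answers $\ell_0$ letters at a time and always ends in $W\cap F$. She wins, so step 2 merges $p$ and $q$.

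After step 3 there is thus an accepting state $[L]$ with language $L$ for each nonempty residual $L$. There is a transition $[L]\xrightarrow{a}[a^{-1}L]$ whenever $a^{-1}L\neq\emptyset$, and the initial state is $[L(\mathcal A_n)]$.

The pairs $(z,[L])$ with $L(z)\subseteq L$ form a direct simulation. Indeed, all states are live, so $z\xrightarrow{a}z'$ implies $\emptyset\ne L(z')\subseteq a^{-1}L$. In particular, $[a^{-1}L]$ simulates every $a$-successor of $[L]$. Because of step 3, it simulates the other successors strictly. Step 4 therefore leaves $[a^{-1}L]$ as the only $a$-successor of $[L]$. ∎

**Theorem 4.2.** For every $\varepsilon>0$ there are $\ell_1$ and $M$ such that the following holds for all large $n$. With probability at least $1-\theta-\varepsilon$, the automaton $\mathrm{Red}_\ell(\mathcal A_n)$ has size at most $M$ for every $\ell\ge\ell_1$.

*Proof.* We use Lemma 3.3(2) to transfer events of bounded depth from $\mathcal T$ to the ball around $q_0$. If $r\le1$, Lemma 3.1(3) shows that the reachable part is acyclic with the required probability. Trimming then removes everything.

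Let $r>1$. By Lemma 3.1(3), there is $D\ge1$ such that
$$\sum_{|w|=D,\ Z_w>0}(1-c_0)^{Z_w}\le\varepsilon/4$$
holds with probability at least $1-\theta-\varepsilon/4$. Let $U=\{w\in\Sigma^D\mid\delta(q_0,w)\ne\emptyset\}$. By Lemma 3.5(1), with probability at least $1-\theta-\varepsilon/2-o(1)$, all sets $\delta(q_0,w)$ with $w\in U$ meet $W$. In that case $L(\mathcal A_n)=U\Sigma^\omega$, and $q_0$ is settled for $\ell\ge\ell_1:=\max(\ell_0,D+2)$.

It remains to find the transitions required by Lemma 4.1. Choose $m$ with $k^{D+2}(1-c_0)^m\le\varepsilon/8$. Call a state $p$ a *model of $U$* if its ball of radius $D+2$ is a tree with these two properties:

- For $|w|\le D+1$, the set $\delta(p,w)$ is a single accepting state if $w$ is a prefix of a word in $U\Sigma$, and it is empty otherwise.
- For $w\in U\Sigma^2$, we have $|\delta(p,w)|\ge m$.

Continue to explore from $q_0$ level by level. Stop when a level is empty or a model of $U$ at depth at least $D$ has been seen completely. In $\mathcal T$ this happens almost surely, since each unexplored node is a model with probability bounded below. So it happens within a bounded depth with probability at least $1-\varepsilon/8$.

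If a level is empty, the language is empty and we are done. Otherwise the sets $\delta(p,w)$ with $w\in U\Sigma^2$ are untouched. They all meet $W$, except with probability $\varepsilon/8+o(1)$. The states of the model up to depth $D+1$ are then settled, and the one reached on $w$ has language $w^{-1}(U\Sigma^\omega)$. Lemma 4.1 applies and gives size at most $(k+1)k^{D+1}$. ∎

## 5. Incompressibility

Until Theorem 5.4 we assume $\lambda>1$. We find linearly many transitions whose targets can almost be read off from the language. Each of them contributes $\Omega(\log n)$ bits.

### 5.1. Languages that few states share

Let $D=\lfloor h/2\rfloor$. Call a language $L$ *$t$-marked* if there is a word $w\in\Sigma^D$ with $w^{-1}L\neq\emptyset$ that has at least $\lfloor D/t\rfloor$ positions $i$ at which some letter $b_i\ne w_i$ satisfies $(w_{<i}b_i)^{-1}L=\emptyset$.

**Lemma 5.1.** For every $t$ there is $c_1>0$ such that whp each $t$-marked language is the language of at most $n^{1-c_1}$ states.

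*Proof.* There are at most $k^{2D}\le n^{0.01}$ choices for $w$, the positions $i$ and the letters $b_i$. Fix one. Suppose that it witnesses that $L(q)$ is $t$-marked, where $q$ is ordinary. Since the states of $W$ are live,
$$\delta(q,w)\ne\emptyset,\qquad |\delta(q,w_{<i}b_i\Sigma^D)|<N\quad\text{for each chosen } i.$$
This is a property of the ball around $q$.

In $\mathcal T$, condition on the nodes reached by the prefixes of $w$, and suppose that $Z_w>0$. The inequalities for different $i$ are then independent. Since $kr>1$, each fails with probability at least some constant $\sigma>0$. By Lemmas 3.3(3) and 3.5(2), whp each choice is a witness for at most $n(1-\sigma)^{\lfloor D/t\rfloor}+2n^{2/3}$ states. ∎

### 5.2. States that are reached alone

**Lemma 5.2.** There are constants $t$ and $c_2>0$ with the following property. For every $\varepsilon>0$ there is an exploration that touches at most $n/2$ states and finds at most $rn/2$ transitions. For large $n$, with probability at least $\theta-\varepsilon$, it outputs sets $\Phi$ and $P$ of at least $c_2n$ states each, and words $u_y$ for $y\in\Phi\cup P$, such that:

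1. $\delta(q_0,u_y)=\{y\}$ for all $y\in\Phi\cup P$;
2. the states of $\Phi$ are untouched;
3. $L(y)$ is $t$-marked for all $y\in P$.

*Proof.* Call $y'$ an *heir* of $y$ if there are words $v,v'$ of length $t$, differing only in their last letter, with $\delta(y,v)=\{y'\}$ and $\delta(y,v')=\emptyset$. A state has at most $k^t$ heirs.

The expected number of heirs of the root of $\mathcal T$ is at least $k^{t-1}\Pr(Z_{t-1}=1)\,re^{-2r}$. By Lemma 3.1(1), we can fix $t$ so that this exceeds 1. Next fix $M$ and $\gamma>0$ so that the expectation exceeds $1+2\gamma$ even if we count only balls of radius $t$ with at most $M$ nodes.

*The search.* Let $K$ be a large constant. Explore from $q_0$, up to a bounded depth, until $K$ words of the same length lead to distinct untouched singletons. By Lemmas 3.1(2) and 3.3(2), a suitable depth bound gives success with probability at least $\theta-\varepsilon/3$. Put these $K$ states on a stack.

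In each further step, pop the top state and query its ball of radius $t$, one triple at a time. Abandon the step as soon as a transition leads to a state seen before, or more than $M$ states appear. If the step is not abandoned, push the heirs. Every state on the stack is untouched and comes with a word as in (1).

We perform $T=\lfloor\eta n\rfloor$ steps. Each step sees $O(1)$ states and transitions. Thus, for small $\eta$ and large $n$, every tree with at most $M$ nodes occurs in each step with a conditional probability close to its probability in $\mathcal T$. Fix $\eta$, independently of $K$, so that:

- each step pushes at least $1+\gamma$ states in conditional expectation;
- at most $\min(\eta_0,1/2)\,n$ states are touched and at most $rn/2$ transitions are found.

By Azuma's inequality, the stack has grown by less than $\gamma j/2$ after $j$ steps with probability $e^{-\Omega(j)}$. It cannot become empty in fewer than $K$ steps. For large $K$, it therefore survives and ends with at least $\gamma T/2$ states, except with probability $\varepsilon/3$. Let $\Phi$ be the final stack.

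*The set $P$.* Regard each pushed state as a child of the state whose step pushed it. The search is depth-first, so the parents of the states in $\Phi$ lie on one branch, in the order of the stack. At most $K$ states of $\Phi$ have no parent.

Let $\Phi'$ consist of the top $\lceil\sqrt n\rceil$ states, and let $y^*$ be the parent of the lowest of them. All of $\Phi'$ descends from $y^*$. The other parents are $y^*$ or its ancestors, so $y^*$ has at least $|\Phi|/k^t-o(n)$ ancestors. Let $P$ consist of those that are at least $D$ generations above $y^*$.

By Lemma 3.5(1), whp $\Phi'$ contains a live state, and then $y^*$ is live. For $y\in P$, let $w$ consist of the first $D$ letters of the word that leads from $y$ to $y^*$. Then $w^{-1}L(y)\ne\emptyset$. By the definition of heirs, every $t$-th position of $w$ has an alternative letter that leads to the empty set. So $L(y)$ is $t$-marked. ∎

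### 5.3. The lower bound

**Theorem 5.3.** Let $1/k<r<r_k$. There is $c>0$ such that every sequence of families $\mathcal L_n$ of at most $2^{cn\log n}$ languages satisfies
$$\Pr\big(L(\mathcal A_n)\notin\mathcal L_n\big)\ge\theta-o(1).$$

*Proof.* Run the exploration of Lemma 5.2 and fix a letter $a$. Call a state $x\in\Phi$ a *pointer* if $\delta(x,a)=\{y\}$ for some $y\in P$.

Given the answers of the exploration, each $x\in\Phi$ is a pointer with probability bounded below. These events are asymptotically pairwise independent. By Chebyshev's inequality, whp there are at least $m=\lceil c_3n\rceil$ pointers, for a constant $c_3>0$.

Let $\mathcal G$ be the event that there are $m$ pointers and that the conclusions of Lemmas 5.1 and 5.2 hold. Then $\Pr(\mathcal G)\ge\theta-\varepsilon-o(1)$.

Fix a language $L$. For $x\in\Phi$ define
$$P_x=\{y\in P\mid u_y^{-1}L=(u_xa)^{-1}L\}.$$
These sets depend only on $L$ and on the answers of the exploration.

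Suppose that $\mathcal G$ holds and $L(\mathcal A_n)=L$. Let $x$ be a pointer with $\delta(x,a)=\{y\}$. By equation (1), $P_x$ consists of the states in $P$ with language $L(y)$. Hence $y\in P_x$ and $|P_x|\le n^{1-c_1}$.

So there are $m$ untouched states $x$, each with an $a$-transition into a prescribed set of at most $n^{1-c_1}$ states. There are at most $2^n$ ways to choose these states. By (E2),
$$\Pr\big(\mathcal G\text{ and }L(\mathcal A_n)=L\big)\le2^n\Big(n^{1-c_1}\cdot\frac{2r}{n}\Big)^m\le2^{-2cn\log n}$$
for large $n$, where $c>0$ does not depend on $\varepsilon$. Sum over $L\in\mathcal L_n$, and let $\varepsilon$ tend to 0. ∎

The automaton $\mathcal A_n$ itself can be written down with $O(n\log n)$ bits. With probability $\theta-o(1)$, a fixed encoding of languages can thus save at most a constant factor. We now combine the two bounds.

**Theorem 5.4.** Let $k\ge2$, $r>0$ and $0<f\le1$. Then $\theta>0$ if and only if $1/k<r<r_k$, and the following hold.

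1. For some $c>0$, both $\Pr(\mathrm{opt}(\mathcal A_n)\ge cn)$ and $\Pr(\mathrm{st}(\mathcal A_n)\ge c\sqrt{n\log n})$ tend to $\theta$.
2. For every $\varepsilon>0$ there is $M$ such that $\Pr(\mathrm{opt}(\mathcal A_n)\le M)\ge1-\theta-\varepsilon$ for all large $n$.

*Proof.* The claim on $\theta$ is Lemma 3.1(1), and (2) follows from Theorem 4.2. By (2), the probabilities in (1) are at most $\theta+o(1)$.

There are $2^{O(s\log s)}$ NBA of size at most $s$, and $2^{O(s^2)}$ NBA with at most $s$ states. If $\theta>0$, Theorem 5.3 therefore gives the matching lower bounds. ∎

**Corollary 5.5.** There is a polynomial-time algorithm that maps every NBA over $\Sigma$ to an equivalent one and has the following guarantee. On $\mathcal A_n$, its output whp has size at most $C\cdot\mathrm{opt}(\mathcal A_n)$, where $C$ depends only on $k,r,f$. If $r\ge r_k$ or $r\le1/k$, its output whp has size exactly $\mathrm{opt}(\mathcal A_n)$.

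*Proof.* If some state has more than $\log n$ outgoing transitions, return the input. Whp this does not happen. Otherwise apply $\mathrm{Red}_\ell$ with $\ell=\lceil\log\log n\rceil$. Each pair of states allows $n^{o(1)}$ moves in the lookahead game, so this takes polynomial time. If the result has size at most $\log\log n$, minimize it by exhaustive search.

By Theorem 4.2, the output is optimal and has size at most $\log\log n$ with probability at least $1-\theta-o(1)$. On a disjoint event of probability $\theta-o(1)$ we have $\mathrm{opt}(\mathcal A_n)\ge cn$. The output always has size at most $(kr+1)n$. ∎

## 6. The number of states

### 6.1. Densities below one

When $r<1$, a long word can be read from only a few states. This allows a fooling set argument.

**Theorem 6.1.** If $1/k<r<1$, then $\mathrm{st}(\mathcal A_n)=\Omega(n/\log^6n)$ with probability $\theta-o(1)$.

*Proof.* Fix $r<r'<1$, and choose $H=\Theta(\log n)$ with $H\ge h$ and $(r')^H\le1/n$. From a given state $y$, search breadth-first for $H$ levels, keeping at most $N$ new states on each level. The at most $N$ words that lead to the last level in the search tree are the *candidates* of $y$. The search touches at most $NH$ states.

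Up to probability $o(1)$, either $y$ has no path of length $h$ or the search reaches width $N$ within $h$ levels. This follows from Lemma 3.3(2) and $kr>1$. By the Chernoff bound, the search then whp keeps this width. By Lemma 3.5(1), whp its last level contains a live state. Hence whp all but $o(n)$ of the live states $y$ accept a word $\alpha_y$ that begins with a candidate of $y$.

Next we count the states that can read a given candidate $w$ of $y$. Cut a path labeled $w$ at its first state that is touched or repeated, if there is one. By (E2), the expected number of the resulting paths is at most
$$\sum_{j\ge0}n^j(NH+H)(r'/n)^j+n^{H+1}(r'/n)^H=O(NH).$$
So the expected number of states that can read some candidate of $y$ is $O(\log^5n)$. By Markov's inequality, whp this number is at most $\log^6n$ for all but $o(n)$ states $y$.

Take the set $P$ of Lemma 5.2, whose states are live, and discard the $o(n)$ exceptions of both kinds. Let $\mathcal B$ be equivalent to $\mathcal A_n$. For each remaining $y$, let $b_y$ be the state reached after $u_y$ in an accepting run of $\mathcal B$ on $u_y\alpha_y$.

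If $b_{y'}=b_y$, then $u_{y'}\alpha_y\in L(\mathcal A_n)$, so $y'$ can read a candidate of $y$. Each state of $\mathcal B$ therefore equals $b_y$ for at most $\log^6n$ states $y$. ∎

### 6.2. Recovering the state from the input

Now let $r>1$ and $d=\lfloor h/3\rfloor$. A *block* is a word of length $d$.

For a state $q$ and a block $v$, call a position $i$ *free* if, for every letter $b\ne v_i$ and every block $z$, the set $\delta(q,v_{<i}bz)$ has at least $N$ elements and meets $W$. The *pattern* $\pi(q,v)$ is obtained from $v$ by putting a wildcard at each free position. Looking at the first position where two blocks differ, we get
$$v'\ne v\ \text{ and }\ v'\text{ matches }\pi(q,v)\quad\Longrightarrow\quad v'\Sigma^\omega\subseteq L(q).\tag{2}$$

A *record* is a triple $(u,q,v)$, where $u$ and $v$ are blocks, such that $\delta(q,v)\neq\emptyset$ and some state $p$ has $q\in\delta(p,u)$ and $\delta(p,uv)\cap W=\emptyset$. It describes a run that enters $q$ on $u$ and expects $v$ next.

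Let $\Lambda(u,v,\pi)$ be the sorted list of the states $q$ for which $(u,q,v)$ is a record with $\pi(q,v)=\pi$. If $q$ is the $j$-th entry of this list, the record has the *code* $(u,\pi,j)$. A *decoding* of this code is a pair $(q',v')$ such that $(u,q',v')$ is a record with the same code. Each block $v'$ occurs in at most one decoding, and only if it matches $\pi$.

The automaton $\mathcal B$ stores codes instead of states of $\mathcal A_n$. It has the following states.

- There is an initial state.
- For each code $(u,\pi,j)$ and bit $\beta$ there is a chain of $d$ states. It is entered on the first letter of $u$ and reads the rest of $u$. Its last state is accepting if $\beta=1$, and no other state of the chain is accepting.
- For each word $x$ with $|x|<2d$ there is a state with language $x\Sigma^\omega$. It reads the first letter of $x$ and moves to the state for the rest. The state for the empty word is an accepting sink.

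The initial state and the last states of the chains are called *junctions*. The decodings of the initial state are the pairs $(q_0,v)$ for all blocks $v$. The decodings of any other junction are those of its code. For each decoding $(q,v)$, a junction has two kinds of transitions on the first letter of $v$.

- **Tracking.** For each record $(v,q',v')$ with $q'\in\delta(q,v)$, it may enter the chain of the code of this record. The bit is 1 exactly if some path from $q$ to $q'$ labeled $v$ visits $F$.
- **Exit.** For each block $v'$ such that $\delta(q,vv')$ meets $W$, it may move to the state for the rest of the word $vv'$.

There are polynomially many blocks, so $\mathcal B$ can be built in polynomial time.

**Lemma 6.2.** For every outcome of $\mathcal A_n$, we have $L(\mathcal B)=L(\mathcal A_n)$.

*Proof.* Write the input as a sequence of blocks $\alpha=w_1w_2\cdots$.

Suppose that $\mathcal A_n$ has an accepting run that is in state $q_i$ after $i$ blocks. We let $\mathcal B$ use the decoding $(q_i,w_{i+1})$ after $i$ blocks. If $\delta(q_i,w_{i+1}w_{i+2})$ meets $W$, then $\mathcal B$ exits and accepts. Otherwise $(w_{i+1},q_{i+1},w_{i+2})$ is a record. Then $\mathcal B$ tracks it and arrives at a junction with the decoding $(q_{i+1},w_{i+2})$. If $\mathcal B$ never exits, it passes infinitely many accepting states.

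Conversely, take an accepting run of $\mathcal B$. For each transition that it takes from a junction, fix the data that justify this transition. Both kinds of transition force the run to read the block of the decoding. So the decoding used after $i$ blocks has the form $(q_i,w_{i+1})$.

Assume that $q_0,\dots,q_i$ lie on a path of $\mathcal A_n$ labeled $w_1\cdots w_i$, which is true for $i=0$. If the run now exits, then $\alpha\in L(\mathcal A_n)$, since the states of $W$ are universal. Otherwise it tracks a record $(w_{i+1},q',v')$ with $q'\in\delta(q_i,w_{i+1})$. The pair $(q_{i+1},w_{i+2})$ is a decoding of its code, so $w_{i+2}$ matches $\pi(q',v')$. There are two cases.

- If $w_{i+2}\ne v'$, then $\alpha\in L(\mathcal A_n)$ by (2).
- If $w_{i+2}=v'$, then $q_{i+1}=q'$, and the assumption holds for $i+1$.

If the second case always occurs, then $q_0,q_1,\ldots$ lie on a path labeled $\alpha$. The bits show that this path can be chosen to visit $F$ infinitely often. ∎

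The saving comes from the many records that share a code. Put
$$\kappa=1-(1-1/k)\,\upsilon^{(k-1)/k}.$$

**Theorem 6.3.** If $r>1$ and $\lambda^2\kappa<1$, then there is $\varepsilon>0$ such that whp $\mathcal B$ has at most $n^{1-\varepsilon}$ states. For every $k\ge2$ there is $r_k'\in(1,r_k)$ such that this condition holds for all $r\in(r_k',r_k)$.

*Proof.* The number of codes is $\sum_{u,\pi}\max_v|\Lambda(u,v,\pi)|$. We bound the length of each list by a function of balls.

Call a position *large* if it satisfies the definition of a free position without the requirement on $W$. For an ordinary state the two notions agree. For blocks $u,v$ and a set $I\subseteq\{1,\dots,d\}$, define $g_{u,v,I}$ on the ball around a state $p$ as follows. If the ball is a tree and $|\delta(p,uv)|<N$, it is the number of states $q\in\delta(p,u)$ such that $\delta(q,v)\ne\emptyset$ and $I$ is the set of large positions of $(q,v)$. Otherwise it is 0. Its values are less than $N$.

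The law of $\mathcal T$ is unchanged if, for each word $w$, we permute the letters that leave the nodes of $\delta(o,w)$. Hence $G(I)=\mathbb E\,g_{u,v,I}(\mathcal T)$ does not depend on $u$ or $v$.

Let $\pi$ have wildcard set $I$. Every state $q$ in $\Lambda(u,v,\pi)$ is counted by $g_{u,v,I}$ at the state $p$ that witnesses its record, unless $p$ or $q$ is not ordinary. By Lemmas 3.3 and 3.5(2), whp all lists satisfy
$$|\Lambda(u,v,\pi)|\le nG(I)+2n^{2/3}.$$

Now condition on the nodes of $\mathcal T$ that are reached by prefixes of $uv$. Fix $q\in\delta(o,u)$ with $\delta(q,v)\neq\emptyset$. Different positions of $(q,v)$ depend on disjoint unexplored subtrees, so they are large independently.

The event that defines $\upsilon$ is the intersection of $k$ independent and equally likely events, one for each first letter. Each set $\delta(q,v_{<i})$ is nonempty, so each position is large with probability at least $\upsilon^{(k-1)/k}-o(1)$. Together with Lemma 3.2(2), this gives
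$$\sum_Ik^{-|I|}G(I)\le N\Pr(0<Z_{2d}<N)\,(\kappa+o(1))^d\le(\rho^2\kappa)^d\,n^{o(1)}.$$

There are $k^d$ blocks $u$, and there are $k^{d-|I|}$ patterns with wildcard set $I$. So whp the number of codes is at most
$$k^{2d}\sum_Ik^{-|I|}\big(nG(I)+2n^{2/3}\big)\le(\lambda^2\kappa)^d\,n^{1+o(1)}+2n^{0.68}.$$
Each code contributes $2d$ states, and there are $O(k^{2d})=O(n^{0.01})$ other states. Since $d=\Theta(\log n)$, the first claim follows.

By Lemma 3.2(1), $\kappa$ is bounded away from 1 for $r\ge(1+r_k)/2$. Since $\lambda\to1$ as $r\to r_k$, the second claim follows. ∎

## 7. Conclusion and Future Work

The change observed in [CM19] between the densities $1.6$ and $1.8$ has a counterpart in the languages themselves. Between $1/k$ and $r_k$, a positive fraction of the random automata carry $\Theta(n\log n)$ bits. From $r_k$ on, their optimal size is bounded in probability. Lookahead simulation reaches bounded size on almost all instances where this is possible. For the number of states, however, sparse automata are polynomially worse than the optimum just below $r_k$.

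Several questions remain open. We do not know the growth exponent of $\mathrm{st}(\mathcal A_n)$ for $1\le r<r_k$, or the density at which it first drops below 1. We also do not know whether $\mathrm{opt}(\mathcal A_n)/n$ converges on the instances of linear size, or whether the constant in Corollary 5.5 can be brought close to 1. Finally, the construction of Sec. 6.2 is correct for every input NBA, and it would be interesting to see whether a variant of it saves states on automata that arise in verification.
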